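# An Approximate Max-Flow Min-Cut Theorem for Continuous Task-Aware Network Codes with Few Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-aware network coding delivers to each receiver the features that its own task needs, over edges that carry a limited number of real numbers. We study this problem on arbitrary noiseless acyclic networks, with continuous codes (such as neural networks) and worst-case loss. Let $n$ be the data dimension. For linear tasks on the unit ball and a bounded number of sources, the principal component analysis (PCA) residual across the worst cut is a lower bound on the total loss. We achieve it within a factor $O(\log n)$ using $O(\log n)$ times the edge capacity. For one source and piecewise smooth tasks, vanishing loss requires that the joint rank of every set of tasks be at most its cut capacity. This condition is also sufficient once capacities are multiplied by $8\lfloor\log_2 n\rfloor$. None of these factors depends on the size of the network or the number of receivers. No such theorem holds for one-shot linear codes: there are networks where continuous codes reach vanishing loss with edge capacity $10$, while linear codes need $\lceil n/2\rceil$. This gain requires Lipschitz constants that grow as the loss vanishes.

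## 1 Introduction

One sensor often feeds many consumers. A satellite image may go to a flood detector, a crop classifier and a ship tracker, each at a different site and behind a different bottleneck. Learned compression systems commonly measure a bottleneck by its latent dimension, the number of reals that cross it. A designer would like to know how large these dimensions must be for all tasks to be served at once.

When all receivers want the same data, network coding gives a complete answer: it suffices to check cuts (Ahlswede et al. 2000). Cheng, Chinchali and Tang (2022) posed the corresponding question for real-valued data and heterogeneous tasks. They studied linear codes under mean-squared loss on the butterfly network, derived a PCA lower bound, and gave necessary conditions and sufficient conditions for reaching it. They left open how such conditions depend on the topology of a general network.

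We answer a version of this question up to logarithmic factors, after two changes to the model. First, nodes may apply arbitrary continuous maps. Second, the loss is the worst case over the data, because average loss places no meaningful dimension constraint on continuous codes (Section 2.2). In this model, for linear tasks with boundedly many sources and for piecewise smooth tasks with one source, the topology matters only through its cuts, up to those factors.

**Related work.** Goela and Gastpar (2012) treat dimension-limited linear codes on general acyclic networks. They give cut-set lower bounds and a locally convergent design method. Schwartz and Médard (2014) use approximate real linear codes for non-multicast demands. Liu et al. (2020) and Li et al. (2023) train neural codes for networks and for distributed task-aware compression. We know of no earlier result in the dimension-limited model that approaches the cut-set bound for heterogeneous tasks on general networks. Over finite alphabets, linear codes are known to be insufficient (Dougherty, Freiling and Zeger 2005), even by polynomial factors (Blasiak, Kleinberg and Lubetzky 2011). Those constructions combine fields of different characteristics, whereas our separation is topological. Our example has the form of a storage code over a graph (Li and Sun 2022).

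For a single edge, our loss is a squared manifold width, and the Borsuk–Ulam lower bound is classical (DeVore, Howard and Micchelli 1989). Encoding the cells of a cover with low overlap goes back to Kolmogorov (1957) and Ostrand (1965). Krieg, Novak and Ullrich (2024) use such covers to learn a vector from logarithmically many adaptive measurements. Their procedure makes discontinuous decisions, which our codes cannot do. Repeatedly repairing a shrinking set of failures is familiar from data structures (Buhrman et al. 2002). The weights in Lemma 8 adapt the description of the Bergman fan by chains of flats (Ardila and Klivans 2006).

**Contributions.** Let $n\ge2$ be the data dimension and put $R=\lfloor\log_2n\rfloor$. Group the coordinates into $k$ classes according to which sources observe them. Thus $k=1$ for one source and $k\le3$ for two. Let $\mathcal L^*(Z)$ be the infimum of the worst-case total loss over continuous codes with edge capacity $Z$.

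First, for linear tasks on the unit ball of $\mathbb R^n$ and any acyclic network, we give an explicit cut-set PCA bound $\mathcal L_{\rm lb}$ with
$$\mathcal L_{\rm lb}(Z)\le\mathcal L^*(Z),\qquad \mathcal L^*(8kRZ)\le k(R+1)\,\mathcal L_{\rm lb}(Z)$$
(Theorems 2 and 5).

Second, for piecewise smooth tasks, a cut-set rank condition is necessary for $\mathcal L^*(Z)=0$. If the tasks are additive across classes, which is automatic for one source, the same condition implies $\mathcal L^*(8kRZ)=0$ (Theorems 3 and 6).

Third, we give single-source networks with coordinate demands on which $\mathcal L^*(10)=0$. On these networks, one-shot linear codes of capacity $Z$ recover at most a fraction $2Z/n+\delta$ of the demanded variance of isotropic data, for any prescribed $\delta>0$ (Theorem 9).

## 2 Preliminaries

### 2.1 Cuts and Closure

Let $S$ and $T$ be disjoint sets of nodes in a directed graph. Write $\kappa(S,T)$ for the least number of edges whose deletion destroys all paths from $S$ to $T$. Equivalently, it is the least in-degree of a node set that contains $T$ and avoids $S$. In-degree is submodular. Hence, for fixed $S$ and a positive integer $Z$, the function $c(T)=Z\kappa(S,T)$ is integer-valued, monotone and submodular.

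For a set $B$ of receivers, let $\operatorname{cl}B$ be the set of receivers $t$ with $c(B\cup\{t\})=c(B)$. Submodularity gives
$$B\subseteq B'\ \Rightarrow\ \operatorname{cl}B\subseteq\operatorname{cl}B',\qquad c(\operatorname{cl}B)=c(B).\tag{1}$$

### 2.2 Continuous Compression and Dimension

Suppose that bounded data has a density and is sent over one edge. A continuous encoder can output the index of a fine grid cell, interpolating only in thin strips around the cell boundaries. One real number then gives arbitrarily small average loss.

Worst-case loss does not degenerate in this way. By the Borsuk–Ulam theorem, a continuous map from a sphere in $\mathbb R^h$ to $\mathbb R^p$, with $p<h$, identifies two antipodal points.

We write $\dim$ for covering dimension, which is monotone on subsets of Euclidean space. We use four standard facts.

**(F1)** If $Y$ is compact and $\dim Y\le d$, then for every $\eta>0$ it has a finite open cover by sets of diameter at most $\eta$, with every point in at most $d+1$ of them. The cover has a subordinate continuous partition of unity (Hurewicz and Wallman 1941).

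**(F2)** If a semialgebraic set projects into a set of dimension at most $p$, with fibers of dimension at most $q$, then it has dimension at most $p+q$ (Bochnak, Coste and Roy 1998).

**(F3)** The image under a $C^\infty$ map of a set on which its derivative has rank at most $d$ has Hausdorff dimension at most $d$ (Federer 1969, Theorem 3.4.3). A finite union of such images therefore has covering dimension at most $d$ (Hurewicz and Wallman 1941, Chapter VII).

**(F4)** Given finitely many closed subsets $A_i$ of a compact set $X$, there are continuous $\beta_i:X\to[0,1]$ with the following properties. Each $\beta_i$ equals $1$ on $A_i$, and for each $x$ the sets $A_i$ with $\beta_i(x)>0$ have a common point.

For (F4), take $\beta_i(x)=(1-\operatorname{dist}(x,A_i)/\delta)_+$, or $\beta_i=0$ if $A_i$ is empty. By compactness, a subfamily with empty intersection has no point within distance $\delta$ of all its members once $\delta$ is small.

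A continuous injection on a compact set has a continuous inverse, and continuous maps on closed sets extend by Tietze's theorem. We may therefore specify a message by any compact set that injects continuously into the message space, and define node operations only on the inputs that occur.

## 3 Problem Formulation

**Data.** The data $x$ ranges over a compact convex set $X\subset\mathbb R^n$ with nonempty interior, where $n\ge2$. Vector norms are Euclidean, and $R=\lfloor\log_2n\rfloor$ throughout.

**Data observations.** The network is a finite directed acyclic graph. Sources have no incoming edges. Each source observes some coordinates of $x$, and every coordinate is observed. Two coordinates are in the same *class* if the same sources observe them. The classes are $I_1,\dots,I_k$. For a nonempty set $I$ of coordinates, $S(I)$ is the set of sources that observe at least one of them. We abbreviate $\kappa(S(I),T)$ to $\kappa(I,T)$.

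**Data transmission.** In a *code of capacity $Z$*, each edge carries a vector in $\mathbb R^Z$. This vector is a continuous function of the input of the edge's tail. The input of a source is its observation, and the input of any other node is the list of its incoming vectors. Parallel edges are allowed, so unequal capacities are covered.

**Task objectives.** Let $\mathcal T$ be a set of non-source nodes, called receivers. Receiver $t$ has a continuous task $f_t:X\to\mathbb R^{m_t}$. It applies a continuous decoder to its input and obtains $\hat f_t(x)$. We write $f_T=(f_t)_{t\in T}$ and $f=f_{\mathcal T}$.

For *linear* tasks $f(x)=Kx$, let $K_{T,I}$ be the submatrix with the rows of the receivers in $T$ and the columns in $I$. A map on a Euclidean space is *piecewise smooth* if it is continuous and the space is a finite union of closed convex polyhedra, on each of which the map agrees with a globally defined $C^\infty$ map. ReLU networks are examples.

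**Task-aware network coding problem.** The quantity of interest is
$$\mathcal L^*(Z)=\inf_{\text{codes of capacity }Z}\ \max_{x\in X}\ \sum_{t\in\mathcal T}\|f_t(x)-\hat f_t(x)\|^2 .$$
Continuous maps can be approximated uniformly on compact sets by ReLU networks. The infimum is therefore unchanged if every encoder and decoder must be such a network.

## 4 Analysis

We first derive a lower bound and a necessary condition from the cuts. We then prove the matching achievability results.

### 4.1 Lower Bound $\mathcal L_{\rm lb}$

**Lemma 1.** *Let $H\subseteq\mathbb R^I$ be a subspace with $\dim H>Z\kappa(I,T)$. Let $\Sigma$ be a sphere about the origin in $H$, and suppose $x^0+\Sigma\subseteq X$. Then*
$$\mathcal L^*(Z)\ge\tfrac14\min_{u\in\Sigma}\|f_T(x^0+u)-f_T(x^0-u)\|^2 .$$

*Proof.* Fix a code and a minimum edge cut $J$ between $S(I)$ and $T$. By Borsuk–Ulam, some $u\in\Sigma$ gives the same messages on $J$ at $x^0+u$ and at $x^0-u$.

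Let $U$ be the set of nodes that cannot be reached from $S(I)$ after $J$ is deleted. Sources in $U$ observe no coordinate of $I$. Every edge with head in $U$ belongs to $J$ or has its tail in $U$. By induction in topological order, every node of $U$ has the same input at the two points. Since $T\subseteq U$, the estimates $\hat f_T$ agree there. At one of the two points, the error is at least half the distance between the two values of $f_T$. ∎

Let $\sigma_i(\cdot)$ denote the $i$-th largest singular value, taken to be zero beyond the rank. For linear tasks define
$$\mathcal L_{\rm lb}(Z)=\max_{I,T}\ \sigma_{Z\kappa(I,T)+1}(K_{T,I})^2,\tag{2}$$
where $I$ and $T$ range over nonempty sets of coordinates and receivers. Each term is the worst-case loss of task-aware PCA across one cut.

**Theorem 2.** *For linear tasks on the unit ball, $\mathcal L^*(Z)\ge\mathcal L_{\rm lb}(Z)$.*

*Proof.* Consider a nonzero term of (2). Apply Lemma 1 with $x^0=0$ to the unit sphere in the span of the top $Z\kappa(I,T)+1$ right singular vectors of $K_{T,I}$. ∎

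### 4.2 Necessary Condition

For piecewise smooth tasks, let $h(I,T)$ be the largest rank of $\partial f_T/\partial x_I$ at an interior point of $X$ near which $f_T$ is smooth. For linear tasks, $h(I,T)=\operatorname{rank}K_{T,I}$.

**Theorem 3.** *For piecewise smooth tasks, $\mathcal L^*(Z)=0$ only if*
$$h(I,T)\le Z\kappa(I,T)\quad\text{for all }I,T.\tag{3}$$

*Proof.* Choose a point $x^0$ where the rank equals $h(I,T)$. Choose $H\subseteq\mathbb R^I$ of that dimension on which the derivative is injective. For $u\in H$,
$$f_T(x^0+u)-f_T(x^0-u)=2Df_T(x^0)u+o(\|u\|).$$
The left side is therefore bounded away from zero on a small sphere in $H$. If (3) fails for this pair, Lemma 1 gives $\mathcal L^*(Z)>0$. ∎

On the butterfly with identity covariance, let each task be the projection onto that receiver's top $\min\{2Z,n\}$ principal components. Then (3) contains the necessary conditions of Cheng, Chinchali and Tang (2022, Theorem 2). Their first inequality comes from taking all coordinates and both receivers. The others come from taking one receiver and the coordinates exclusive to the opposite source.

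### 4.3 Sufficient Conditions

Both achievability results follow from one coding theorem for a single class. For that theorem, suppose that all sources in a set $S$ observe the entire data, which ranges over a compact set $X$. Other sources stay silent, and every receiver is reachable from $S$. Put $c(T)=Z\kappa(S,T)$.

A weight vector $\gamma\in[0,1]^{\mathcal T}$ will indicate which receivers still need service. Write $\gamma\circ f=(\gamma_tf_t)_t$. For an integer $r\ge0$, let
$$\Gamma_r=\{\gamma\in[0,1]^{\mathcal T}:\ c(\operatorname{supp}\gamma)\le r,\ \gamma\text{ takes at most }r\text{ distinct positive values}\}.$$
This set is a finite union of polytopes of dimension at most $r$.

A *surrogate* is a continuous map $s:[0,1]^{\mathcal T}\times X\to\prod_t\mathbb R^{m_t}$ such that
$$\dim s(\mathbf 1,X)\le n,\qquad \dim\{(\gamma,s(\gamma,x)):\gamma\in\Gamma_r,\ x\in X\}\le2r\quad\text{for all }r\ge0.\tag{4}$$
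Its error at $x$ is $\rho(x)=\max_\gamma\|s(\gamma,x)-\gamma\circ f(x)\|$.

**Theorem 4.** *In this single-class setting, let $s$ be a surrogate. For every $\varepsilon>0$ there is a code of capacity $8RZ$ with*
$$\|\hat f(x)-f(x)\|\le\sqrt R\,\rho(x)+\varepsilon\quad\text{for all }x\in X.$$

The code is constructed in Section 5. We now return to the model of Section 3 and derive the two main results.

**Theorem 5.** *For linear tasks on the unit ball and any acyclic network with $k$ classes,*
$$\mathcal L^*(8kRZ)\le k(R+1)\,\mathcal L_{\rm lb}(Z).$$

*Proof.* Put $\sigma=\mathcal L_{\rm lb}(Z)^{1/2}$. For a matrix $A$, let $D_\sigma(A)$ be obtained by replacing each singular value $\sigma_i$ with $(\sigma_i-\sigma)_+$. The map $D_\sigma$ is continuous and semialgebraic, and $\|D_\sigma(A)-A\|_{\rm op}\le\sigma$.

Fix a class $I$. Every source in $S(I)$ observes $x_I$. Let $T_1$ be the set of receivers reachable from $S(I)$. Let $K_\gamma$ be $K_{T_1,I}$ with the rows of receiver $t$ multiplied by $\gamma_t$, and set
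$$s(\gamma,x_I)=D_\sigma(K_\gamma)\,x_I .$$
Then $\rho(x_I)\le\sigma\|x_I\|$. If $\gamma\in\Gamma_r$ has nonempty support $F$, then
$$\sigma_{r+1}(K_\gamma)\le\sigma_{r+1}(K_{F,I})\le\sigma_{c(F)+1}(K_{F,I})\le\sigma .$$
Thus $D_\sigma(K_\gamma)$ has rank at most $r$ for every $\gamma\in\Gamma_r$. The second set in (4) is semialgebraic and projects into $\Gamma_r$ with fibers of dimension at most $r$. By (F2), its dimension is at most $2r$. The first set lies in a subspace of dimension at most $n$. So $s$ is a surrogate, and Theorem 4 applies to $T_1$.

The remaining receivers $T_0$ estimate their contribution from this class by zero. If $T_0$ is nonempty, then $\kappa(I,T_0)=0$, so $\|K_{T_0,I}\|_{\rm op}\le\sigma$. Hence $K_{\mathcal T,I}x_I$ is estimated with error at most $\sqrt{R+1}\,\sigma\|x_I\|+\varepsilon$.

Run the $k$ codes side by side and let each receiver add its estimates. Since $\sum_j\|x_{I_j}\|\le\sqrt k$, the total error is at most $\sqrt{k(R+1)}\,\sigma+k\varepsilon$. Let $\varepsilon\to0$. ∎

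With one source, an invertible linear change of variables extends Theorems 2 and 5 to any centered ellipsoid.

**Theorem 6.** *On any acyclic network with $k$ classes, suppose that $f_t(x)=\sum_{j=1}^kf_{t,j}(x_{I_j})$ for every receiver $t$, with each $f_{t,j}$ piecewise smooth. If (3) holds, then $\mathcal L^*(8kRZ)=0$. In particular, for one source and arbitrary piecewise smooth tasks, (3) implies $\mathcal L^*(8RZ)=0$.*

*Proof.* Fix $j$. Let $X_j$ be the projection of $X$ to $\mathbb R^{I_j}$, and write $g_t=f_{t,j}$. Take a common refinement of the polyhedral pieces of the maps $g_t$. The sets $P\cap X_j$ with nonempty interior, for $P$ in this refinement, cover $X_j$.

Each interior point of $P\cap X_j$ lifts to an interior point of $X$. After perturbing the other coordinates, we may assume that all summands are smooth near the lift. So $\operatorname{rank}Dg_T\le h(I_j,T)\le c(T)$ at that point, where $c(T)=Z\kappa(I_j,T)$. By continuity, the smooth map representing $g_T$ on $P$ obeys this bound throughout $P\cap X_j$.

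In particular, $g_t$ is constant on $X_j$ if $t$ is unreachable from $S(I_j)$. Such a receiver needs no message. For the other receivers, use $s(\gamma,u)=\gamma\circ g(u)$, which has $\rho=0$.

To check (4), choose a set $F$ with $c(F)\le r$ and a map $\pi:F\to\{1,\dots,r\}$. For $\theta\in[0,1]^r$, put $\gamma_t=\theta_{\pi(t)}$ on $F$ and $\gamma_t=0$ elsewhere. Finitely many such families cover $\Gamma_r$. On each piece, the map $(\theta,u)\mapsto(\gamma,\gamma\circ g(u))$ factors smoothly through $(\theta,g_F(u))$. Its derivative therefore has rank at most $r+c(F)\le2r$. Fact (F3) gives the second bound in (4), and it also gives $\dim g(X_j)\le n$.

Apply Theorem 4 to each class and add the estimates. ∎

Additivity cannot simply be dropped when there are two sources. Let $X$ be the unit ball, and let the sources observe disjoint halves $x^{(1)},x^{(2)}$ of $x$. Join each source by one edge to a receiver that wants $\langle x^{(1)},x^{(2)}\rangle$. Condition (3) holds with $Z=1$. If $Z<n/2$, however, the first source sends the same message at some $u$ and $-u$ of norm $1/2$. The receiver cannot distinguish $(u,u)$ from $(-u,u)$, so $\mathcal L^*(Z)\ge1/16$.

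## 5 Algorithm

We now construct the code of Theorem 4. It has $R$ rounds. The first round broadcasts a description of all tasks. At each data point, it fails only for receivers that lie behind a small cut. By (4), those receivers have a description of small dimension, and the next round broadcasts that description. The bound on the cut halves in each round.

The sources can compute the failures from $x$. All rounds are therefore sent in parallel, without feedback. Two lemmas make this plan work with continuous maps.

### 5.1 Broadcasting with Few Failures

Let $\mathcal A$ be a finite set of labels. Let $\Delta_d$ be the set of probability vectors on $\mathcal A$ with at most $d+1$ nonzero entries. For $z\in\mathbb R_{\ge0}^{\mathcal A}$, define
$$\operatorname{top}(z)_a=\Big(z_a-\max_{b\ne a}z_b\Big)_+ ,$$
where an empty maximum is zero. This continuous piecewise linear map keeps only the winning label and its margin.

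Consider an acyclic graph whose edges we call *channels*. Give each channel $e$ a vector $\lambda_e\in(0,\infty)^{\mathcal A}$. On input $w\in\Delta_d$, set $z_v=w$ for $v\in S$, and then set
$$\mu_e=\operatorname{top}(\lambda_e\circ z_{\operatorname{tail}(e)}),\qquad z_v=\sum_{e\text{ into }v}\mu_e\quad(v\notin S),\tag{5}$$
where $\circ$ is the entrywise product. Every $z_v$ is supported in $\operatorname{supp}w$.

Each message $\mu_e$ is nonnegative and has at most one nonzero entry. It therefore fits in two real numbers: assign distinct unit vectors $u_a\in\mathbb R^2$ to the labels and send $\sum_a\mu_{e,a}u_a$.

**Lemma 7.** *The vectors $\lambda_e$ can be chosen so that, for every $w\in\Delta_d$, the set $\{v:z_v=0\}$ is separated from $S$ by at most $d$ channels.*

*Proof.* Call $e$ *tied* at $w$ if $z_{\operatorname{tail}(e)}\ne0$ and $\mu_e=0$. A path from $S$ to a node with $z_v=0$ contains a channel whose tail has $z\ne0$ and whose head has $z=0$. Messages are nonnegative, so this channel is tied. It suffices to ensure that at most $d$ channels are ever tied together.

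Choose the vectors $\lambda_e$ in topological order of the tails. We maintain the following invariant for every set $J$ of channels already treated:

> The inputs at which all channels of $J$ are tied lie in a finite union of polytopes in $\Delta_d$ of dimension at most $d-|J|$. There are no such inputs if $|J|>d$.

For $J=\emptyset$, use the simplices that make up $\Delta_d$.

Let $e$ be the next channel. The vector $z=z_{\operatorname{tail}(e)}$ is already a fixed piecewise linear function of $w$. Subdivide the polytopes for all sets $J$ so that $z$ is affine on each.

Consider one such polytope $P$ and labels $a\ne b$ with $z_b$ not identically zero on $P$. At most one number $\theta$ satisfies $z_a=\theta z_b$ identically on $P$. There are finitely many triples $(P,a,b)$, so we can choose $\lambda_e$ such that each ratio $\lambda_{e,b}/\lambda_{e,a}$ avoids the corresponding numbers.

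If $e$ is tied at $w\in P$, then $\lambda_{e,a}z_a(w)=\lambda_{e,b}z_b(w)>0$ for some $a\ne b$. By our choice, this affine equation does not hold identically on $P$. Its solution set in $P$ is empty or is a polytope of smaller dimension. This proves the invariant for $J\cup\{e\}$. ∎

The bound $d$ holds for the whole network at once, however deep the network is.

### 5.2 Describing the Unserved Receivers

The set of unserved receivers jumps as $x$ moves. Smoothing each receiver's indicator separately could introduce a new parameter for every receiver. The next lemma limits the number of parameters to the cut capacity.

**Lemma 8.** *Let $A_t\subseteq X$, for $t\in\mathcal T$, be closed sets with $c(\{t:x\in A_t\})\le r$ for all $x$. Then there is a continuous map $\gamma:X\to\Gamma_r$ with $\gamma_t=1$ on $A_t$ for every $t$.*

*Proof.* Take functions $\beta_t$ from (F4). The sets $A_t$ with $\beta_t(x)>0$ have a common point, so $c(\operatorname{supp}\beta(x))\le r$. Define
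$$\gamma_t(x)=\max_{B:\ t\in\operatorname{cl}B}\ \min_{u\in B}\beta_u(x).$$
All receivers are reachable, so $\operatorname{cl}\emptyset=\emptyset$ and only nonempty sets $B$ occur. The function $\gamma_t$ is continuous. Taking $B=\{t\}$ shows that it equals $1$ on $A_t$.

Fix $x$. By (1), for every $\theta>0$,
$$\{t:\gamma_t(x)\ge\theta\}=\operatorname{cl}\{u:\beta_u(x)\ge\theta\}.$$
If $\gamma(x)=0$, there is nothing to prove. Otherwise, let $\theta_1>\dots>\theta_p$ be its distinct positive values, and put $B_i=\{u:\beta_u(x)\ge\theta_i\}$. These sets are nested and nonempty, and their closures increase strictly. For $t\in\operatorname{cl}B_{i+1}\setminus\operatorname{cl}B_i$,
$$c(B_i)<c(B_i\cup\{t\})\le c(B_{i+1}\cup\{t\})=c(B_{i+1}).$$
Thus $1\le c(B_1)<\dots<c(B_p)\le r$, which gives $p\le r$. Finally, $\operatorname{supp}\gamma(x)=\operatorname{cl}B_p$, and $c(\operatorname{cl}B_p)\le r$ by (1). ∎

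### 5.3 The Code

*Proof of Theorem 4.* In each round, replace every edge by $4Z$ parallel channels. Each channel carries two reals, so $R$ rounds use capacity $8RZ$. Separating a set $T$ from $S$ takes $4c(T)$ channels. Put
$$r_\ell=\lfloor n/2^{\ell+1}\rfloor,\qquad d_1=n,\qquad d_{\ell+1}=2r_\ell .$$
Then $r_\ell=\lfloor d_\ell/4\rfloor$ and $r_R=0$.

Fix $\eta>0$. Start with $A_t^0=X$ and $\gamma^1\equiv\mathbf 1$. Round $\ell$ has four steps.

- **i) Describe.** Let $y^\ell(x)=(\gamma^\ell(x),s(\gamma^\ell(x),x))$. By (4), the compact set $y^\ell(X)$ has dimension at most $d_\ell$.

- **ii) Label.** By (F1), cover $y^\ell(X)$ by nonempty relatively open sets $U_a$ of diameter at most $\eta$, with overlap at most $d_\ell+1$. Choose a point $(\bar\gamma^a,\bar s^a)$ in each $U_a$. Composing a subordinate partition of unity with $y^\ell$ gives a continuous map $w^\ell:X\to\Delta_{d_\ell}$.

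- **iii) Broadcast.** Send $w^\ell(x)$ by (5), with the vectors of Lemma 7. Let $z_t^\ell(x)$ be the vector obtained by receiver $t$. Define the closed sets
$$A_t^\ell=\{x\in A_t^{\ell-1}:z_t^\ell(x)=0\}.$$
Lemma 7 gives $4c(\{t:x\in A_t^\ell\})\le d_\ell$. Hence $c(\{t:x\in A_t^\ell\})\le r_\ell$ for every $x$.

- **iv) Reweight.** If $\ell<R$, use Lemma 8 to obtain a continuous map $\gamma^{\ell+1}:X\to\Gamma_{r_\ell}$ with $\gamma_t^{\ell+1}=1$ on $A_t^\ell$.

Call a label $a$ *usable* for $t$ if $\bar\gamma_t^a\ge1-\eta$. Receiver $t$ outputs
$$\hat f_t(x)=\frac{\sum_\ell\sum_{a\text{ usable}}z^\ell_{t,a}(x)\,\bar s^a_t}{\sum_\ell\sum_{a\text{ usable}}z^\ell_{t,a}(x)},\tag{6}$$
where each inner sum is over the labels of round $\ell$.

We first check that the denominator is positive. Since $r_R=0$ and $c(\{t\})\ge1$, the set $A_t^R$ is empty. So for each $x$ there is a first round $\ell$ with $z_t^\ell(x)\ne0$. Then $x\in A_t^{\ell-1}$, and therefore $\gamma_t^\ell(x)=1$. Every label $a$ received in that round has $y^\ell(x)\in U_a$, so it is usable. By compactness, the denominator is bounded away from zero on $X$. Thus (6) defines a continuous decoder.

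It remains to bound the error. Put $M=\max_X\|f\|$ and
$$e^\ell(x)=s(\gamma^\ell(x),x)-\gamma^\ell(x)\circ f(x).$$
Suppose that a label $a$ of round $\ell$ has positive weight in (6). Then $y^\ell(x)\in U_a$, so $\gamma_t^\ell(x)\ge1-2\eta$ and
$$\|\bar s_t^a-f_t(x)\|\le\eta+\|e_t^\ell(x)\|+2\eta M .$$
The estimate (6) is a convex combination, so
$$\|\hat f_t(x)-f_t(x)\|\le\max_\ell\|e_t^\ell(x)\|+\eta(1+2M).$$
Finally,
$$\sum_t\max_\ell\|e_t^\ell(x)\|^2\le\sum_\ell\|e^\ell(x)\|^2\le R\,\rho(x)^2 .$$
The total error is at most $\sqrt R\,\rho(x)+\sqrt{|\mathcal T|}\,\eta(1+2M)$. Choose $\eta$ small. ∎

## 6 Evaluation

We compare continuous and linear codes analytically. A *linear code* applies linear encoders and decoders to one data vector at a time, as in Goela and Gastpar (2012) and Cheng, Chinchali and Tang (2022).

**Theorem 9.** *For every $n\ge3$ and $\delta\in(0,1)$, there is a single-source network in which each receiver $t$ wants one coordinate $x_{i(t)}$, with the following properties.*

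1. *Condition (3) holds with $Z=1$.*
2. *$\mathcal L^*(10)=0$.*
3. *If $x$ is random with $\mathbb E[xx^\top]=\nu\,\mathrm{Id}$, then every linear code of capacity $Z$ satisfies*
$$\frac1{|\mathcal T|}\sum_t\mathbb E\big(x_{i(t)}-\hat f_t(x)\big)^2\ge\nu\Big(1-\frac{2Z}n-\delta\Big).$$

*Proof.* Take a simple graph $G_0$ with $q$ vertices, $m$ edges and girth greater than $n$. The ratio $m/q$ can be made arbitrarily large (Erdős and Sachs 1963). Each vertex $v$ becomes a relay, joined to the source by one edge. Each edge $t=uv$ of $G_0$ becomes a receiver, fed by relays $u$ and $v$.

Parts 1 and 2 hold for every choice of demands. The appendix shows that random demands give part 3 when $m/q$ is large.

*Part 1.* The cut value of a set $T$ is the number of relays that it touches. If this number is at least $n$, it bounds the rank. Otherwise $T$ is a forest in $G_0$, so the number is at least $|T|$, which also bounds the rank.

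*Part 2.* The relays forward their inputs. The source sends each relay a message in two parts.

For the first part, cover $X$ by sets of diameter at most $\eta$ with overlap at most $n+1$. Broadcast a subordinate partition of unity by Lemma 7, using one channel from the source to each relay. This takes two reals. Let $A_v$ be the closed set on which relay $v$ receives zero. Each point lies in at most $n$ of these sets.

For the second part, take $\beta_v$ from (F4) and put $\beta_t=\min(\beta_u,\beta_v)$ for $t=uv$. For $\theta\ge0$, the edge set $F_\theta(x)=\{t:\beta_t(x)>\theta\}$ touches at most $n$ vertices, so it is a forest.

For each forest $F$ in $G_0$, fix an injective assignment $o_F$ of its edges to their endpoints. For example, root each tree and assign each edge to its child endpoint. Define
$$p_{t,v}(x)=\int_0^1\mathbf 1\big[t\in F_\theta(x),\ o_{F_\theta(x)}(t)=v\big]\,d\theta .$$
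This function is continuous, because $F_\theta(x)\ne F_\theta(x')$ only for a set of $\theta$ of measure at most $\sum_t|\beta_t(x)-\beta_t(x')|$. Moreover,
$$p_{t,u}+p_{t,v}=\beta_t\quad(t=uv),\qquad\sum_{t\ni v}p_{t,v}\le1 .$$

Put $\alpha_{t,v}=(p_{t,v}-1/3)_+$. At most two of these numbers are positive at each relay $v$. Hence the vector $(\alpha_{t,v},\alpha_{t,v}x_{i(t)})_{t\ni v}$ has at most four nonzero entries. An eight-row Vandermonde matrix with distinct nodes is injective on such vectors, so eight more reals convey it.

Receiver $t=uv$ forms a weighted average. Each label received in the first part supplies an estimate within $\eta$ of $x_{i(t)}$, weighted by its margin. The second part supplies the exact value, with weight $\alpha_{t,u}+\alpha_{t,v}$. If both first parts vanish, then $\beta_t=1$ and this last weight is at least $1/6$. The total weight is therefore always positive, and the error is at most $\eta$. ∎

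For $\delta<1/n$, part 3 shows that linear codes need $Z\ge\lceil n/2\rceil$ for vanishing loss. That capacity suffices, since generic linear encoders then let every receiver recover $x$.

The advantage of continuous codes has a cost, proved in the appendix.

**Proposition 10.** *Suppose that the tasks are linear. If codes of capacity $Z$ have loss tending to zero, and all their encoders and decoders share one Lipschitz bound, then some linear code of capacity $Z$ has zero loss.*

**Limitation.** Our model counts noiseless real dimensions, and the results do not bound bit rates. The construction may use exponentially many labels. By Proposition 10, it must become increasingly sensitive on the networks of Theorem 9 whenever it reaches vanishing loss at a capacity where linear codes cannot. The equality $\mathcal L^*=0$ concerns an infimum, and we do not claim that it is attained. Theorem 9 does not cover linear codes that mix several data vectors.

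## 7 Conclusion

With continuous codes and worst-case loss, cuts govern task-aware coding on every acyclic network, up to factors logarithmic in the data dimension. We proved this for the loss of linear tasks on the unit ball with boundedly many sources, and for vanishing loss of piecewise smooth tasks with one source. One-shot linear codes can miss the cut-set capacity by a factor $\lceil n/2\rceil$.

Two questions remain open. We do not know whether the logarithmic factors can be replaced by constants. We also do not know whether the dependence on the number of observation classes is necessary for linear tasks.

## Appendix

### A.1 Proof of Theorem 9, Part 3

We use Warren's (1968) bound. If $L\ge p$, then $L$ real polynomials of degree at most $D$ in $p$ variables realize at most $(4eDL/p)^p$ sign patterns with no zero entry.

The claim is trivial when $2Z\ge n$, so fix $Z$ with $2Z<n$. In a linear code, relay $v$ receives $E_vx$ for some $E_v\in\mathbb R^{Z\times n}$. For $t=uv$, stack $E_u$ and $E_v$ into a matrix $M_t$. Receiver $t$ outputs $b_t^\top M_tx$ for some vector $b_t$, and its expected loss is $\nu\|e_{i(t)}-M_t^\top b_t\|^2$. For fixed vectors $b_t$, this is continuous in the matrices $E_v$. It therefore suffices to prove the bound on a dense set of encoders, for all $b_t$.

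When $M_t$ has full row rank, let $\pi_{t,i}$ be the $i$-th diagonal entry of the projection $M_t^\top(M_tM_t^\top)^{-1}M_t$. Then $\sum_i\pi_{t,i}=2Z$, and the loss of $t$ is at least $\nu(1-\pi_{t,i(t)})$.

Put $N=\lceil2/\delta\rceil$. The expressions
$$\det(M_tM_t^\top)\,(\pi_{t,i}-j/N),\qquad t\in\mathcal T,\quad 1\le i\le n,\quad 1\le j\le N,$$
are $mnN$ polynomials of degree at most $4Z\le2n$ in $qZn$ variables. None is identically zero, because $M_t$ can have full row rank and a zero $i$-th column.

Restrict to the dense set where all $M_t$ have full row rank and all these polynomials are nonzero. Their signs determine $\bar\pi_{t,i}$, the least multiple of $1/N$ greater than $\pi_{t,i}$. This number lies in $[0,1]$ and is at most $\pi_{t,i}+\delta/2$. If $m/q\ge n$, Warren's bound shows that at most $(8enNm/q)^{qn^2}$ arrays $(\bar\pi_{t,i})$ occur.

Choose the demands $i(t)$ independently and uniformly. For a fixed array, each $\bar\pi_{t,i(t)}$ has mean at most $2Z/n+\delta/2$. Hoeffding's inequality gives
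$$\Pr\Big[\frac1m\sum_t\bar\pi_{t,i(t)}>\frac{2Z}n+\delta\Big]\le e^{-m\delta^2/2}.$$
A union bound over all arrays and all $Z<n/2$ bounds the total failure probability by
$$n\,(8enNm/q)^{qn^2}\,e^{-m\delta^2/2}.$$
This is less than $1$ once $m/q$ is large enough in terms of $n$ and $\delta$. Some choice of demands therefore satisfies the claim for every $Z$ and every linear code. ∎

### A.2 Proof of Proposition 10

View each edge message as a function of $x$. These functions are uniformly Lipschitz, since the network is fixed and acyclic. Subtract their values at a base point. By Arzelà–Ascoli, a subsequence converges uniformly to Lipschitz maps $\phi_e:X\to\mathbb R^Z$.

Let $\psi_v$ be the resulting input of node $v$: its observation if $v$ is a source, and its incoming maps $\phi_e$ otherwise. Let $\Lambda$ be the common Lipschitz bound of the encoders and decoders. Write $f_t(x)=K_tx$. For each edge $e$ leaving $v$ and each receiver $t$, passing to the limit gives
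$$\|\phi_e(x)-\phi_e(x')\|\le\Lambda\|\psi_v(x)-\psi_v(x')\|,\qquad\|K_t(x-x')\|\le\Lambda\|\psi_t(x)-\psi_t(x')\|.$$

By Rademacher's theorem, all the maps $\phi_e$ are differentiable at a common interior point of $X$. At that point, $\ker D\psi_v\subseteq\ker D\phi_e$ and $\ker D\psi_t\subseteq\ker K_t$. Hence there are matrices $E_e$ and $B_t$ with $D\phi_e=E_e\,D\psi_v$ and $K_t=B_t\,D\psi_t$. These matrices form a linear code of capacity $Z$ with zero loss. ∎
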